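# Sparse Support Recovery without False Positives: Exact Exponents for Noisy Gaussian Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reeves showed that, at linear sparsity and fixed signal-to-noise ratio, noisy Gaussian projections can reveal a fraction of the support of a signal but not all of it. We determine how many support indices can be reported with no false positive. The non-zero entries are i.i.d. with a known law, and Gaussian noise is added before or after sampling. For all but countably many sampling rates, the answer is $n^{q/(1+q)+o(1)}$ for Gaussian entries and $\exp\{(1+o(1))\sqrt{2q\log n}\}$ for bounded entries. Here $n$ is the signal length and $q$ is given by a scalar minimization. The converse holds for every estimator. We also find the exponent of the least number of false positives in longer lists of size $o(n)$.

# 1 Introduction

A list of detections is often useful only if all of its entries can be trusted. A sensor network that locates a sparse phenomenon, for instance, may trigger a costly response at every reported location. It is then natural to ask how long the list can be.

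The thesis of Reeves [1] studies support recovery when the sparsity and the number of samples are proportional to the signal length $n$ and the signal-to-noise ratio (SNR) is fixed. It proves that perfect recovery is impossible. It also proves that a fixed fraction of the support can be recovered if a fixed fraction of false positives is tolerated.

Section 2.3.1 of [1] formulates a third task: to find the largest possible subset of the true support. The thesis observes that the available guarantees say nothing about the size of this subset, and does not pursue the task. We call it *one-sided recovery*, and we find its limits for the sampling model of [1].

## 1.1 Our Contributions

Unless stated otherwise, the sampling matrix has i.i.d. Gaussian entries, the noise is Gaussian, and the non-zero signal entries are i.i.d. with a known law. Our necessary and sufficient conditions involve effective SNRs $q_+$ and $q_-$. These have a common value $q$ for all but countably many sampling rates.

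- **One-sided recovery has an exact exponent:** The longest reliable list with no false positive has size $n^{q/(1+q)+o(1)}$ for Gaussian entries and $\exp\{(1+o(1))\sqrt{2q\log n}\}$ for bounded entries (Corollaries 3.1 and 4.1).

- **Longer lists pay a known price:** For longer lists of size $t=o(n)$, the least fraction of false positives is $(t/n)^{q+o(1)}$ for Gaussian entries and $\exp\{-(1+o(1))\sqrt{2q\log(n/t)}\}$ for bounded entries (Theorems 3.1 and 4.1).

- **The limits can be reached efficiently in part of the parameter space:** A polynomial-time estimator attains them whenever the state evolution equation of approximate message passing (AMP) has a single solution (Theorem 4.1).

- **The location of the noise changes the exponent:** For an under-sampled Gaussian matrix, noise added before sampling gives a strictly larger $q$ than noise of equal variance added afterwards. If the matrix can be designed, the order is reversed (Theorems 5.1 and 5.2). This answers, for one-sided recovery, the last question raised in [1].

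## 1.2 Overview of Related Work

Conditions under which a convex program returns a subset of the support were given in [2, 3]. Zhu and Wu [4] give such conditions for best subset selection. Gao and Stoev [5] find thresholds for exact recovery from direct observations whose amplitudes grow with $n$.

The bounds of [1] were sharpened by Reeves and Gastpar [6, 7]. The limiting mutual information and mean squared error are now known exactly [8, 9, 10], and our effective SNR comes from that formula. Ahn, Lin and Mei [11] use the same scalar channel to conjecture the optimal power at a constant false discovery rate. These works concern averages over the $n$ indices. One-sided recovery is decided by a vanishing fraction of the indices, which such averages do not see.

The closest result is due to Su [12], who answered a question of Su, Bogdan and Candès [13]. Suppose that the $k$ non-zero entries are equal and there are $m$ samples. Then the Lasso, least angle regression and forward stepwise selection make their first false selection within $\exp\{(1+o(1))\sqrt{2(m/k)\log n}\}$ steps, and this is sharp as the noise vanishes. That result is about three particular algorithms. We know of no earlier sharp limit over all estimators in this regime.

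Our estimator is a block form of the distilled conditional randomization test [14, 15], which was combined with posterior means in [11]. Our converse uses Borell's reverse hypercontractivity [16], whose value for converse proofs was shown by Liu, van Handel and Verdú [17].

# 2 Problem Setup

This section describes the samples, the signals and the task, and then defines the effective SNR. Logarithms are natural. The positive constants $c,C$ do not depend on $n$ and may change from line to line. An event is *exponentially unlikely* if its probability is at most $e^{-cn}$ for large $n$. We write $\gamma_\delta$ for the density of $\mathcal N(0,\delta I)$ and $Q$ for the standard normal upper tail.

## 2.1 Sampling Model

Fix $\Omega\in(0,1)$ and $\rho>0$, and let $k=\lfloor\Omega n\rfloor$ and $m=\lfloor\rho n\rfloor$. We observe $\Phi$ and

$$y=\Phi(x+w_{\rm obs})+w_{\rm smp}. \tag{2.1}$$

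The matrix $\Phi\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries and columns $\varphi_i$. The observation noise is $w_{\rm obs}\sim\mathcal N(0,\omega I_n)$ and the sampling noise is $w_{\rm smp}\sim\mathcal N(0,\tau I_m)$. The matrix, the signal and the two noises are independent.

We assume that either $\tau>0$, or else $\tau=0$, $\omega>0$ and $\rho<1$. We write $o_i$ for the entries of $w_{\rm obs}$ and put $v=x+w_{\rm obs}$.

## 2.2 Sparse Signal Classes

The support $K$ of $x$ is uniform among sets of size $k$. The non-zero entries are i.i.d. with a law $\mu$ that does not depend on $n$.

**Definition 2.1.** A signal is *Gaussian* with amplitude $A$ if $\mu=\mathcal N(0,A^2)$. It is *bounded* with amplitude $A$ if $\mu$ has compact support, $\mu(\{0\})=0$, and $A=\max\{|u|:u\in\operatorname{supp}\mu\}$.

The word "bounded" has a different meaning in [1], where it refers to a worst-case class with a lower bound on the amplitudes. We return to that class in Section 3.2.

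## 2.3 Recovery Task

An estimator of size $t$ maps $(\Phi,y)$ to a set $\hat K$ of $t$ indices. It may use all parameters of the model. Its number of false positives is $N=|\hat K\setminus K|$, and one-sided recovery means $N=0$. Throughout, $1\le t=o(n)$ and $L=\log(n/t)$.

**Definition 2.2.** For $q>0$, the false positive fraction $\alpha_q(t)$ and the critical size $t_q$ are as follows.

| Signal | $\alpha_q(t)$ | $t_q$ |
|---|---|---|
| Gaussian | $e^{-qL}$ | $\lceil n^{q/(1+q)}\rceil$ |
| Bounded | $e^{-\sqrt{2qL}}$ | $\lceil e^{\sqrt{2q\log n}}\rceil$ |

## 2.4 Effective SNR

Let $X\sim(1-\Omega)\delta_0+\Omega\mu$ and $V=X+\sqrt\omega Z'$. Here and below, $Z$ and $Z'$ are independent standard normals. Let $I(s)$ and $\operatorname{mmse}(s)$ be the mutual information and the minimum mean squared error of the channel $V\mapsto\sqrt sV+Z$. Define $I_X$ and $\operatorname{mmse}_X$ in the same way for $X$. Then $I'=\operatorname{mmse}/2$, and

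$$I(s)=\tfrac12\log(1+\omega s)+I_X\Big(\frac{s}{1+\omega s}\Big). \tag{2.2}$$

For $\theta\in(0,1]$ and $s>0$, put

$$F_{\tau,\theta}(s)=\theta I(s)+\frac{\tau s}{2}+\frac\rho2\log\frac{2\pi\rho}{s}. \tag{2.3}$$

The critical points of this function solve the state evolution equation

$$s\,\big(\tau+\theta\operatorname{mmse}(s)\big)=\rho. \tag{2.4}$$

**Definition 2.3.** Let $s_-$ and $s_+$ be the smallest and largest minimizers of $F_{\tau,1}$. Let $s_{\rm AMP}$ be the smallest solution of (2.4) with $\theta=1$. The effective SNRs $q_-$, $q_+$ and $q_{\rm AMP}$ are the corresponding values of

$$q(s)=\frac{A^2}{\omega+1/s}.$$

The function $F$ is jointly continuous in $(s,\tau,\theta,\omega)$. It tends to infinity as $s\to0$ or $s\to\infty$, locally uniformly in the parameters, provided that $\tau>0$, or that $\omega>0$ and $\theta>\rho$. Hence, as the parameters converge, minimizers stay in a compact set and accumulate only at minimizers. We call this *continuity of minimizers*.

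The function $\rho\mapsto\min_s\{I(s)+\tau s/2-(\rho/2)\log s\}$ is concave, and each minimizer $s$ supplies the supergradient $-\frac12\log s$. Therefore $q_-=q_+$ for all but countably many $\rho$.

Both of our proofs remove some columns from $\Phi$, which leads to the following model.

**Definition 2.4.** The *auxiliary model* with parameters $\tau>0$ and $\theta$ is $y=\Phi v+w$. Here $\Phi$ is $m\times n'$ with i.i.d. $\mathcal N(0,1/n)$ entries, $n'\le n$ and $n'/n\to\theta$. The entries of $v$ are i.i.d. copies of $V$, and $w\sim\mathcal N(0,\tau I_m)$. We write $p_\tau$ for the density of $y$ given $\Phi$.

# 3 One-Sided Recovery: Necessary Conditions

This section bounds the number of false positives of an arbitrary estimator from below.

## 3.1 Results

**Theorem 3.1.** *Consider a Gaussian or bounded signal, and fix $q>q_+$. Let $t=o(n)$ satisfy $t\,\alpha_q(t)\ge1$. Then*

$$\mathbb P\{N\le t\,\alpha_q(t)\}\to0$$

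*faster than any power of $n$, uniformly over estimators of size $t$.*

**Corollary 3.1.** *For every $q>q_+$ and every estimator, of fixed or variable size,*

$$\mathbb P\{\hat K\subseteq K\text{ and }|\hat K|\ge t_q\}\to0 .$$

*Proof.* Truncate or pad $\hat K$ to size $t_q$. For $q'\in(q_+,q)$ we have $t_q\,\alpha_{q'}(t_q)\ge1$, so Theorem 3.1 applies. □

## 3.2 Discussion

Theorem 3.1 of [1] rules out $\hat K=K$. Corollary 3.1 rules out even much smaller subsets of $K$. In particular, at no fixed SNR can the fractional guarantee in Theorem 4.1 of [1] be made free of false positives.

The converse in [1] reveals all but one entry of the signal to the estimator. That corresponds to $s=\rho/\tau$, which by (2.4) is strictly larger than $s_+$. To obtain $s_+$, we must retain the uncertainty in the other entries, even on events of probability about $1/n$.

A converse for a random signal also applies to any worst-case class containing its realizations. Take $\omega=0$ and $\mu=\delta_{x_{\min}}$. It follows that, for the class $|x_i|\ge x_{\min}$ of [1], no estimator can guarantee an error-free list of $\exp\sqrt{2\rho\beta_L\log n}$ indices, where $\beta_L=x_{\min}^2/\tau$.

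## 3.3 Proofs

### 3.3.1 Proof of Theorem 3.1

The proof rests on the following lemma, proved in Section 3.3.2. It says that a shift in a random direction lowers $p_\tau$ no more than it would lower a Gaussian density with SNR close to $s_+$.

**Lemma 3.1.** *Consider the auxiliary model with $\theta=1$, and fix $s>s_+$. There are $c>0$ and a set of "regular" pairs $(\Phi,y)$, whose complement is exponentially unlikely, with the following property. Let $\varphi\sim\mathcal N(0,I_m/n)$. For every regular pair, every $\lambda>0$ and every real $a$ with $(1+\lambda)a^2\le cn$,*

$$\mathbb E_\varphi\left[\Big(\frac{p_\tau(y+a\varphi)}{p_\tau(y)}\Big)^{-\lambda}\right]\le4^\lambda\exp\Big\{\frac{\lambda(1+\lambda)sa^2}{2}\Big\}. \tag{3.1}$$

**Reductions.** We may assume that $\tau>0$. To see this, suppose that $\tau=0$ and put $c_0=(1-\sqrt\rho)^2/2$. Outside an exponentially unlikely event, $\Phi\Phi^T\succeq c_0I$. Take samples with noise variances $(\omega-\epsilon,\,c_0\epsilon)$, and add independent Gaussian noise with covariance $\epsilon(\Phi\Phi^T-c_0I)$. The result has the law of samples with variances $(\omega,0)$. So the converse for the first model applies to the second. By continuity of minimizers, the first model has $q_+<q$ when $\epsilon$ is small.

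Next we replace the law of $x$ by the i.i.d. law $\mathbb P_0$. Under $\mathbb P_0$, $x_i=b_iu_i$, where the variables $b_i\sim\text{Bernoulli}(\Omega)$ and $u_i\sim\mu$ are all independent. The original model is $\mathbb P_0$ conditioned on $|K|=k$, an event of probability at least $c/\sqrt n$. It therefore suffices to prove the theorem under $\mathbb P_0$. We may also condition on any internal randomness of the estimator.

Fix $s>s_+$ and $q_2$ such that $q_1:=q(s)<q_2<q$. Put $\chi=s\omega/(1+s\omega)$.

**Turning a true index into a false one.** For a fixed set $S$ of size $t$, let

$$y^S=y-\Phi_Sv_S=\Phi_{S^c}v_{S^c}+w_{\rm smp},$$

and let $p^S$ be the density of $y^S$ given $\Phi_{S^c}$. The pair $(\Phi_{S^c},y^S)$ follows the auxiliary model with $\theta=1$.

Let $\psi>0$ be a function with $\int\psi\,d\mu=1$, to be chosen below. For $i\in S$ define

$$W_i^S=\psi(u_i)\,\frac{1-\Omega}{\Omega}\;\frac{\gamma_\omega(o_i+\chi u_i)}{\gamma_\omega(o_i)}\;\frac{p^S\big(y^S+(1-\chi)u_i\varphi_i\big)}{p^S(y^S)}. \tag{3.2}$$

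The ratio involving $\gamma_\omega$ is omitted when $\omega=0$.

Given $\Phi$, the variables $(b_S,u_S,o_S,y)$ have density

$$p^S(y-\Phi_Sv_S)\prod_{j\in S}\Omega^{b_j}(1-\Omega)^{1-b_j}\gamma_\omega(o_j),$$

where each $u_j$ is integrated against $\mu$. Consider the map $(b_i,u_i,o_i)=(1,u,o)\mapsto(0,u,o+\chi u)$, with $y$ held fixed. It multiplies this density by $W_i^S/\psi(u_i)$. Moreover, given $b_i=0$, the variable $u_i$ is independent of all the others. Hence, for every event $\mathcal A$ determined by $(\Phi,y,b_{S\setminus i})$,

$$\mathbb E_0\big[\mathbf 1_{\mathcal A}\,b_i\,W_i^S\big]=\mathbb P_0\{\mathcal A,\ b_i=0\}. \tag{3.3}$$

Let $\mathcal A$ be the event that $\hat K=S$ and at most $j$ entries of $b_{S\setminus i}$ are zero. Summing (3.3) over $i\in S$ and over $S$ gives

$$\mathbb E_0\Big[\mathbf 1\{N\le j\}\sum_{i\in\hat K\cap K}W_i^{\hat K}\Big]=\mathbb E_0\big[N\,\mathbf 1\{N\le j+1\}\big]\le(j+1)\,\mathbb P_0\{N\le j+1\}. \tag{3.4}$$

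**Bounding one weight.** Call $i\in S$ *secure for $S$* if $b_i=1$ and $W_i^S<\alpha_{q_2}(t)$. Condition on a regular pair $(\Phi_{S^c},y^S)$. The tuples $(b_i,u_i,o_i,\varphi_i)$, $i\in S$, remain i.i.d. with their original law. So the indices of $S$ are secure independently of each other, with a common probability $\pi$. We claim that, for some fixed $\eta\in(0,1/4)$ and all large $n$,

$$\pi\le e^{-(1+2\eta)L}. \tag{3.5}$$

Given $u_i=u$, the Gaussian ratio in (3.2) has moment of order $-\lambda$ equal to $\exp\{\lambda(1+\lambda)\chi^2u^2/(2\omega)\}$. Our choice of $\chi$ gives

$$\chi^2/\omega+(1-\chi)^2s=q_1/A^2,$$

with the first term absent when $\omega=0$. Thus Lemma 3.1 implies, for $(1+\lambda)u^2\le cn$,

$$\mathbb E_0\big[(W_i^S)^{-\lambda}\,\big|\,u_i=u,\ \Phi_{S^c},y^S\big]\le C^\lambda\,\psi(u)^{-\lambda}\exp\Big\{\frac{\lambda(1+\lambda)q_1u^2}{2A^2}\Big\}. \tag{3.6}$$

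For a Gaussian signal, fix $\lambda\in(1/q_2,1/q_1)$ and take

$$\psi(u)=\sqrt{1-\lambda q_1}\,\exp\{\lambda q_1u^2/(2A^2)\}.$$

The right side of (3.6) is then a constant multiple of $\psi(u)$, so it is integrable against $\mu$. The excluded values of $u$ are exponentially unlikely. Markov's inequality gives $\pi\le Ce^{-\lambda q_2L}+e^{-cn}$. Since $\lambda q_2>1$, $L\to\infty$ and $L\le\log n$, this implies (3.5).

For a bounded signal, take $\psi=1$ and $\lambda=\sqrt{2L/q_1}$. No value of $u$ is excluded when $n$ is large. Markov's inequality gives

$$\log\pi\le-\lambda\sqrt{2q_2L}+\tfrac12\lambda^2q_1+O(\lambda)=-\big(2\sqrt{q_2/q_1}-1\big)L+O(\sqrt L),$$

which again implies (3.5).

**Bounding all lists at once.** Let $\mathcal E$ be the event that some set $S$ of size $t$ has an irregular pair or has at least $(1-\eta)t$ secure indices. Since $\binom nt\le e^{t(L+1)}=e^{o(n)}$, for large $n$ we have

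$$\mathbb P_0\{\mathcal E\}\le\binom nt\Big(e^{-cn}+2^te^{-(1-\eta)(1+2\eta)Lt}\Big)\le e^{-cn/2}+e^{-t}. \tag{3.7}$$

Outside $\mathcal E$, the sum in (3.4) is at least $(\eta t-N)\,\alpha_{q_2}(t)$, whichever set the estimator selects.

**Conclusion.** Put $M=\lfloor\eta t\,\alpha_{q_2}(t)/8\rfloor$, and let $j<2M$. On $\{N\le j\}\setminus\mathcal E$, the sum in (3.4) is at least $\eta t\,\alpha_{q_2}(t)/2\ge2(j+1)$. Therefore

$$\mathbb P_0\{N\le j\}\le\tfrac12\,\mathbb P_0\{N\le j+1\}+\mathbb P_0\{\mathcal E\}.$$

Iterating from $j=M$ to $j=2M-1$ gives

$$\mathbb P_0\{N\le M\}\le2^{-M}+2\,\mathbb P_0\{\mathcal E\}. \tag{3.8}$$

The hypothesis $t\alpha_q(t)\ge1$ forces $t\ge e^{c\sqrt{\log n}}$. Also $\alpha_{q_2}=\alpha_q^{\,\nu}$ for a constant $\nu<1$, so $t\alpha_{q_2}(t)\ge t^{1-\nu}$. Hence the right side of (3.8) vanishes faster than any power of $n$. Finally, $\alpha_{q_2}/\alpha_q\to\infty$, so $M\ge t\alpha_q(t)$ for large $n$. □

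### 3.3.2 Proof of Lemma 3.1

Choose $s'\in(s_+,s)$, and take $\delta$ from Lemma A.2 applied to $s'$. That lemma splits off a component $\xi\sim\mathcal N(0,\delta I)$ of the noise. Its density given $(\Phi,y)$ is $f\gamma_\delta$, where

$$f(\xi)=p_{\tau-\delta}(y-\xi)/p_\tau(y).$$

For a small $\eta>0$, let

$$E=\{\xi:\ f(\xi)\le e^{n\delta s'/2},\ \ \|\xi\|^2\ge(m-\eta n)\delta\}.$$

Call $(\Phi,y)$ regular if $\int_Ef\gamma_\delta\ge1/2$. By Lemma A.2 and the chi squared tail bound, $\xi\notin E$ is exponentially unlikely. By Markov's inequality, so is an irregular pair.

Fix a regular pair and $a\ne0$. Put $b=a^2/n$ and $\kappa=(1+\lambda)b/\delta$. Then $\kappa\le c/\delta$, which we may take to be at most $1/2$. Let

$$\tilde f(g)=f(\sqrt{\delta+b}\,g),\qquad\varrho^2=\frac{b}{\delta+b}\le\frac{\kappa}{1+\lambda}.$$

Since $p_\tau=p_{\tau-\delta}*\gamma_\delta$, the operator of Fact A.2 satisfies $T_\varrho\tilde f(g)=p_\tau(y-\sqrt b\,g)/p_\tau(y)$. So the left side of (3.1) equals $\|T_\varrho\tilde f\|_{-\lambda}^{-\lambda}$. By Fact A.2, it is at most $\|\tilde f\|_{1-\kappa}^{-\lambda}$.

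On $E$ we have $f^{-\kappa}\ge e^{-(1+\lambda)s'a^2/2}$. We also have

$$\log\frac{\gamma_{\delta+b}(\xi)}{\gamma_\delta(\xi)}\ge-\frac{mb}{2\delta}+\frac{b(m-\eta n)}{2(\delta+b)}\ge-\frac{a^2}{2\delta}(\rho\kappa+\eta).$$

It follows that

$$\|\tilde f\|_{1-\kappa}^{1-\kappa}\ge\int_Ef^{1-\kappa}\gamma_{\delta+b}\ge\frac12\exp\Big\{-\frac{(1+\lambda)a^2}{2}\Big(s'+\frac{\rho\kappa+\eta}{\delta}\Big)\Big\}.$$

If $\eta$ and $c$ are small enough, this gives $\|\tilde f\|_{1-\kappa}\ge\frac14e^{-(1+\lambda)sa^2/2}$, and (3.1) follows. □

# 4 One-Sided Recovery: Sufficient Conditions

This section constructs a single ranking of indices whose initial segments match Theorem 3.1.

## 4.1 Holdout Estimation

Fix a small $\epsilon>0$ and let $B=\{1,\dots,\lfloor\epsilon n\rfloor\}$. We report only indices in $B$, a restriction that does not affect the exponents. Write

$$y=\Phi_{B^c}v_{B^c}+\tilde w,\qquad\tilde w=\Phi_Bv_B+w_{\rm smp}.$$

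This resembles the auxiliary model with parameters

$$\bar\tau=\tau+\epsilon\,\mathbb EV^2,\qquad\theta=1-\epsilon. \tag{4.1}$$

**Definition 4.1.** A *holdout estimator* computes a residual $r\in\mathbb R^m$ from $(\Phi_{B^c},y)$ alone. It sets $\hat r=r/\|r\|$, or a fixed unit vector if $r=0$, and forms

$$T=\sqrt n\,\Phi_B^T\hat r.$$

It reports the $t$ indices with the largest $|T_i|$.

The *Bayes residual* is the conditional mean of the noise in the auxiliary model (4.1). The *AMP residual* is the vector $r^\ell$ of Fact A.3 for the same model.

## 4.2 Results

**Theorem 4.1.** *Consider a Gaussian or bounded signal, and fix $0<q<q_-$. There is an $\epsilon>0$ such that the holdout estimator with the Bayes residual satisfies*

$$\mathbb P\{N\le t\,\alpha_q(t)\}\to1 \tag{4.2}$$

*for every sequence $1\le t=o(n)$. If $q<q_{\rm AMP}$, the same holds for the AMP residual after a fixed number of iterations.*

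**Corollary 4.1.** *For every $0<q<q_-$, some estimator of size $t_q$ satisfies $\mathbb P\{\hat K\subseteq K\}\to1$.*

*Proof.* For $q'\in(q,q_-)$ we have $t_q\,\alpha_{q'}(t_q)\to0$. □

## 4.3 Discussion

When $q_-=q_+$, Theorems 3.1 and 4.1 meet. If (2.4) has only one solution for $\theta=1$, then $q_{\rm AMP}=q_-=q_+$. The limits are then attained with $O(mn)$ arithmetic operations and $O(n)$ scalar function evaluations. Note that (4.2) asserts convergence in probability, and not the exponential reliability used in [1].

To compare with [12], take $\mu=\delta_A$ and $\omega=0$. The three methods studied there achieve at most $q=\rho/\Omega$, however small the noise. By contrast, $q_-\to\infty$ as $\tau\to0$. Indeed, $I\le\log2$, so $\min F_{\tau,1}\to-\infty$, while $F_{\tau,1}$ is bounded below on bounded sets of $s$, uniformly in $\tau$. The form $\exp\{C\sqrt{\log n}\}$ found in [12] is thus unavoidable for every estimator. The saturation of $C$ at high SNR is a limitation of those methods.

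## 4.4 Proofs

### 4.4.1 Proof of Theorem 4.1

We use two lemmas, proved in the next two subsections.

**Lemma 4.1.** *In the auxiliary model, suppose that $F_{\tau,\theta}$ has a unique minimizer $s$. Let $r=\mathbb E[w\mid\Phi,y]$. Then $\langle w,\hat r\rangle/(\tau\sqrt n)\to\sqrt s$ in probability.*

**Lemma 4.2.** *Let $T=D_nv_B+Z$, where $Z$ is a standard normal vector independent of $(x,w_{\rm obs})$. Let the scalars $D_n$ converge in probability to $\sqrt s>0$; they may depend on all other variables. Then ranking by $|T_i|$ satisfies (4.2) for every $0<q<q(s)$.*

**Choice of parameters.** By (4.1),

$$F_{\bar\tau,\theta}(s)=F_{\tau,1}(s)+\epsilon\,\big(s\,\mathbb EV^2/2-I(s)\big).$$

The last bracket is strictly increasing in $s$. The minimum over $s$ is concave in $\epsilon$, so the minimizer $\bar s$ is unique for all but countably many $\epsilon$. By continuity of minimizers, we can choose such an $\epsilon$ with $q(\bar s)>q$. In the auxiliary model (4.1), with its noise denoted by $\tilde w$, Lemma 4.1 gives

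$$\frac{\langle\tilde w,\hat r\rangle}{\bar\tau\sqrt n}\to\sqrt{\bar s}\quad\text{in probability.} \tag{4.3}$$

For AMP, choose $s'<s_{\rm AMP}$ with $q(s')>q$. For the parameters $(\tau,1)$, the left side of (2.4) is strictly below $\rho$ on $[0,s']$. This remains true for the parameters (4.1) when $\epsilon$ is small. The sequence $s_\ell$ of Fact A.3 increases to the smallest solution of (2.4), so $s_\ell>s'$ for some $\ell$. Fact A.3 then gives (4.3) with $\bar s=s_\ell$.

**Transfer to the actual model.** Given $v$, the vector $\tilde w$ is independent of $\Phi_{B^c}$ and has law $\mathcal N(0,\tilde\tau I)$, where $\tilde\tau=\tau+\|v_B\|^2/n$. Three facts compare this with the auxiliary model.

1. The sequence $\sqrt n(\tilde\tau-\bar\tau)$ is tight, by Chebyshev's inequality.
2. When $|\tilde\tau-\bar\tau|\le C/\sqrt n$, the density of $\mathcal N(0,\tilde\tau I_m)$ relative to $\mathcal N(0,\bar\tau I_m)$ has a bounded second moment.
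3. The density of the law of $v_{B^c}$ relative to the i.i.d. law is at most
$$\frac{\max_j\mathbb P\{\mathrm{Bin}(|B|,\Omega)=j\}}{\mathbb P\{\mathrm{Bin}(n,\Omega)=k\}}=O(1).$$

Consider events determined by $(v_{B^c},\Phi_{B^c},\tilde w)$ whose auxiliary probability tends to zero. Apply the Cauchy–Schwarz inequality conditionally on $v$, using facts 1 and 2, and then average using fact 3. This shows that their actual probability also tends to zero. Thus (4.3) holds in the actual model.

**Law of the statistic.** Condition on $(x,w_{\rm obs},\Phi_{B^c},\tilde w)$, which determines $\hat r$. The rows of $\sqrt n\,\Phi_B$ are then independent and Gaussian. Row $j$ has mean $\tilde w_jv_B/(\tilde\tau\sqrt n)$ and covariance $I-v_Bv_B^T/(n\tilde\tau)$. Since $\|\hat r\|=1$, the vector $T$ is Gaussian with the same covariance and with mean $\langle\tilde w,\hat r\rangle v_B/(\tilde\tau\sqrt n)$.

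Take an independent standard normal $Z_0$, and put

$$D_n=\frac{\langle\tilde w,\hat r\rangle}{\tilde\tau\sqrt n}-\frac{Z_0}{\sqrt{n\tilde\tau}},\qquad Z=T-D_nv_B.$$

The conditional law of $Z$ is $\mathcal N(0,I)$, so $Z$ is independent of $(x,w_{\rm obs})$. By (4.3), $D_n\to\sqrt{\bar s}$ in probability. Lemma 4.2 completes the proof. □

### 4.4.2 Proof of Lemma 4.1

Put

$$D=\frac{\langle w,\hat r\rangle}{\tau\sqrt n},\qquad R=\mathbb E[D\mid\Phi,y]=\frac{\|r\|}{\tau\sqrt n}.$$

The differential entropy $h(y\mid\Phi)/n$ is concave in $\tau$. Since $r=-\tau\nabla\log p_\tau(y)$, de Bruijn's identity shows that its derivative is $\mathbb ER^2/2$. By Fact A.1 it converges to $\min F_{\tau,\theta}$, which has derivative $s/2$ because the minimizer is unique. Hence $\mathbb ER^2\to s$.

Let $s<s'<s''$, and apply Lemma A.2 to $s'$. Outside an exponentially unlikely event, the conditional density of $\xi$ is at most $e^{n\delta s'/2}\gamma_\delta$. Since $\hat r$ is a function of $(\Phi,y)$,

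$$\mathbb P\{\langle\xi,\hat r\rangle>\delta\sqrt{ns''}\}\le e^{-cn}+e^{-n\delta(s''-s')/2}.$$

The Gaussian vector $\xi-(\delta/\tau)w$ is independent of $(\Phi,v,w)$. Thus $\langle\xi,\hat r\rangle=\delta\sqrt n\,D+O_P(1)$, and $(D-\sqrt s)_+\to0$ in probability. This convergence also holds in mean square, because $|D|\le\|w\|/(\tau\sqrt n)$.

By Jensen's inequality, $(R-\sqrt s)_+\to0$ in mean square. Together with $R\ge0$ and $\mathbb ER^2\to s$, this forces $R\to\sqrt s$ in mean square. So $\mathbb ED=\mathbb ER\to\sqrt s$, and therefore $\mathbb E|D-\sqrt s|\to0$. □

### 4.4.3 Proof of Lemma 4.2

Choose $q<q_1<q_2<q(s)$. Choose $A'\in(0,A)$ and a compact interval $J\subset(0,\infty)$ with $\sqrt s$ in its interior, such that

$$\frac{d^2A'^2}{1+\omega d^2}\ge q_2\quad\text{for all }d\in J.$$

With probability tending to one, $D_n\in J$ and $|K\cap B|\ge cn$. Condition on such a set $K$. To handle the dependence between $D_n$ and $Z$, cover $J$ by $O(L)$ cells $[d,d+1/L]$ with $d\in J$. Fix one cell, and put $\varsigma^2=1+\omega d^2$ and

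$$z=\begin{cases}\sqrt{2(1+q_1)L}&\text{for a Gaussian signal,}\\[2pt] \sqrt{2L}+\sqrt{q_1}&\text{for a bounded signal.}\end{cases}$$

**False indices.** For $i\notin K$, the maximum of $|d'o_i+Z_i|$ over $d'$ in the cell is attained at an endpoint. Since $z^2=O(L)$, it exceeds $\varsigma z$ with probability at most $Ce^{-z^2/2}$. The expected number of such indices is at most $Ct\,\alpha_{q_1}(t)$. By Markov's inequality, their number is at most $t\,\alpha_q(t)$, except with probability $O(e^{-c\sqrt L})$.

**True indices.** For a Gaussian signal and $i\in K\cap B$, consider the event

$$\{v_i\ge0,\ \ dv_i+Z_i>\varsigma z\}.$$

Its probability is at least $\frac12Q(z/\sqrt{1+q_2})$.

For a bounded signal we may assume, after a change of sign, that $A\in\operatorname{supp}\mu$. Consider instead the event

$$\{x_i\ge A',\ \ o_i\ge0,\ \ do_i+Z_i>\varsigma(z-\sqrt{q_2})\}.$$

Its probability is at least $c\,Q(z-\sqrt{q_2})$.

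In both cases the event implies that $d'v_i+Z_i>\varsigma z$ for every $d'$ in the cell. These events are independent, and for large $n$ the expected number that occur is at least $te^{c\sqrt L}$. By Chebyshev's inequality, at least $t$ occur, except with probability $O(e^{-c\sqrt L})$.

Since $Le^{-c\sqrt L}\to0$, both conclusions hold in all cells at once with probability tending to one. Now use the cell containing $D_n$. The top $t$ statistics all exceed $\varsigma z$, and at most $t\,\alpha_q(t)$ false indices do. □

# 5 One-Sided Recovery: Effects of Noise Prior to Sampling

Chapter 5 of [1] compares the two kinds of noise for signal estimation with a known support. This section compares them for one-sided recovery.

## 5.1 Results

Let $q^{\rm obs}_\pm$ correspond to $(\omega,\tau)=(\sigma^2,0)$, and let $q^{\rm smp}_\pm$ correspond to $(\omega,\tau)=(0,\sigma^2)$. Put $\beta=A^2/\sigma^2$.

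**Theorem 5.1.** *For a Gaussian or bounded signal and $\rho<1$, we have $q_-^{\rm obs}>q_+^{\rm smp}$. For a Gaussian signal with $\Omega<\rho<1$, as $\sigma^2\to0$,*

$$q_\pm^{\rm smp}\sim(\rho-\Omega)\,\beta,\qquad q_\pm^{\rm obs}\sim\frac{\rho-\Omega}{1-\Omega}\,\beta .$$

**Theorem 5.2.** *Consider a Gaussian or bounded signal, and allow $\Phi$ in (2.1) to be any matrix independent of the signal and the noise.*

*(a) If $\omega>0$, Theorem 3.1 holds for every such matrix, with $q_+$ replaced by $A^2/\omega$.*

*(b) Let $0<q<A^2/\omega$, where $A^2/0=\infty$. Then (4.2) is achievable with a deterministic matrix satisfying $\|\Phi\|_F^2\le m$.*

## 5.2 Discussion

With an under-sampled Gaussian matrix, observation noise is the milder of the two, as it is for the estimation problem in [1]. With a designed matrix, sampling noise can be suppressed by concentrating the energy on fewer coordinates, while observation noise cannot. For Gaussian signals, the best exponent over all matrices is therefore $1$ under sampling noise alone and $\beta/(1+\beta)$ under observation noise.

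## 5.3 Proofs

*Proof of Theorem 5.1.* Use the variable $g=s/(1+\omega s)$, so that $q(s)=A^2g$. By (2.2), the two functions (2.3) are, up to constants,

$$F^{\rm smp}(g)=I_X(g)-\frac\rho2\log g+\frac{\sigma^2g}{2},$$

$$F^{\rm obs}(g)=I_X(g)-\frac\rho2\log g-\frac{1-\rho}{2}\log(1-\sigma^2g).$$

Their critical points satisfy, respectively,

$$\rho-g\operatorname{mmse}_X(g)=\sigma^2g,\qquad\rho-g\operatorname{mmse}_X(g)=\frac{(1-\rho)\sigma^2g}{1-\sigma^2g}. \tag{5.1}$$

All solutions lie in the interval $\sigma^2g<\rho$, on which $F^{\rm smp}-F^{\rm obs}$ has a strictly positive derivative. Hence every minimizer of $F^{\rm obs}$ is at least as large as every minimizer of $F^{\rm smp}$. The two functions share no critical point, so the inequality is strict.

For a Gaussian signal, $I_X(g)\le\log2+\frac\Omega2\log(1+A^2g)$. If $\rho>\Omega$, both minima therefore tend to $-\infty$ as $\sigma^2\to0$, and the minimizers tend to infinity. Since $g\operatorname{mmse}_X(g)\to\Omega$ as $g\to\infty$ [18], the two expansions follow from (5.1). □

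*Proof of Theorem 5.2.* For (a), give the estimator $v$, from which it can simulate $(\Phi,y)$. Repeat Section 3.3.1 under $\mathbb P_0$, with $\chi=1$ and without the last ratio in (3.2). The change of variables now leaves $v$ fixed, so (3.3) holds for events determined by $(v,b_{S\setminus i})$. Inequality (3.6) holds with $q_1=A^2/\omega$ and needs no regularity condition. The rest of the proof is unchanged.

For (b), take $\epsilon<\rho$. Let row $i\in B$ of $\Phi$ be $\sqrt{m/|B|}$ times the $i$th coordinate vector, and let the other rows be zero. Add independent standard normal noise to each sample, and divide by $\sqrt{\tau+1}$. This gives the statistic of Lemma 4.2 with $s=\rho/(\epsilon(\tau+1))$. As $\epsilon\to0$, $q(s)\to A^2/\omega$. □

# 6 Conclusions and Future Work

At fixed SNR, the fractional recovery guarantees of [1] cannot be made free of false positives. For Gaussian matrices and the two stochastic signal classes considered here, we found the exponent of what can be recovered instead, at all but countably many sampling rates. It is set by the same scalar channel that sets the mean squared error, although it depends on far rarer events.

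Several questions remain. We have not determined the lower-order factors in the list size, or the behavior at the exceptional rates where $q_-<q_+$. For the worst-case class of [1] we proved only a converse, since our estimators use the law $\mu$. Finally, when $q_{\rm AMP}<q_-$, we do not know whether an efficient estimator can exceed $q_{\rm AMP}$ with a Gaussian matrix.

# Appendix A: Facts about the Auxiliary Model

We first state the three published results on which the main proofs depend, and then prove two lemmas. Write $H(\tau)=\min_sF_{\tau,\theta}(s)$.

**Fact A.1** ([10, Theorem 1]; see also [8, 9]). *In the auxiliary model, $h(y\mid\Phi)/n\to H(\tau)$.*

The cited theorem covers non-constant priors with a finite third moment. It gives an extremum over the critical points of a function of two variables. For the linear Gaussian channel, eliminating one variable gives (2.3). Its normalization is recovered by multiplying $y$ by $\sqrt{n/n'}$. The resulting noise variance converges, which suffices because the entropy is monotone in that variance and its limit is continuous.

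**Fact A.2** (Borell [16]). *Let $G$ be standard normal in $\mathbb R^m$. For $f>0$, put $\|f\|_p=(\mathbb Ef(G)^p)^{1/p}$ and $T_\varrho f(g)=\mathbb Ef(\varrho g+\sqrt{1-\varrho^2}\,G)$. If $p'<p<1$ and $\varrho^2\le(1-p)/(1-p')$, then $\|T_\varrho f\|_{p'}\ge\|f\|_p$.*

**Fact A.3** (Bayati and Montanari [19, Lemma 1]). *In the auxiliary model, put*

$$s_0=\frac{\rho}{\tau+\theta\,\mathbb EV^2},\qquad s_{\ell+1}=\frac{\rho}{\tau+\theta\operatorname{mmse}(s_\ell)},\qquad f_\ell(u)=\mathbb E[V\mid V+Z/\sqrt{s_\ell}=u].$$

*Starting from $\hat v^0=0$ and $r^0=y$, iterate*

$$u^\ell=\hat v^\ell+\frac nm\Phi^Tr^\ell,\qquad\hat v^{\ell+1}=f_\ell(u^\ell),\qquad r^{\ell+1}=y-\Phi\hat v^{\ell+1}+\frac{r^\ell}{m}\sum_if_\ell'(u_i^\ell).$$

*For each fixed $\ell$, $\langle w,r^\ell\rangle/m\to\tau$ and $\|r^\ell\|^2/m\to\rho/s_\ell$ in probability.*

This requires $f_\ell$ to be Lipschitz. Its derivative is $s_\ell$ times the posterior variance of $V$, which is bounded for both signal classes.

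**Lemma A.1.** *In the auxiliary model, for every $\eta>0$, the event $|\log p_\tau(y)+nH(\tau)|>\eta n$ is exponentially unlikely.*

*Proof.* Let $P$ be the law of $v$, and let $U=\{v:\|v\|^2\le(\mathbb EV^2+1)n\}$. Since $V$ is sub-Gaussian, $v\notin U$ is exponentially unlikely. For a function $a\ge0$ on $U$, put

$$\Psi[a]=-\log\int_Ue^{-a(v')^2}P(dv').$$

Under the probability measure proportional to $e^{-a^2}P$ on $U$, the mean of $a^2$ is at most $\Psi[a]$, because the difference is a relative entropy. Hence the derivative of $\Psi[a+d]$ in the constant $d\ge0$ is at most $2\sqrt{\Psi[a+d]}$. As $\Psi$ is monotone, $\sqrt\Psi$ is 1-Lipschitz in the supremum norm.

Now take $a(v')=\|\Phi(v-v')+w\|/\sqrt{2\tau}$. The posterior probability of $U^c$ has mean $P(U^c)$, so it is at most $1/2$ outside an exponentially unlikely event. In that case,

$$\big|\Psi+\tfrac m2\log(2\pi\tau)+\log p_\tau(y)\big|\le\log2. \tag{A.1}$$

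For $v\in U$, $\sqrt\Psi$ is a $C$-Lipschitz function of the standard Gaussian array $(\sqrt n\,\Phi,\,w/\sqrt\tau)$. Put $\Gamma(v)=\mathbb E[\sqrt\Psi\mid v]$. By Gaussian concentration, $|\sqrt\Psi-\Gamma(v)|>\eta\sqrt n$ is exponentially unlikely.

The function $\Gamma$ is invariant under permutations of the coordinates, and

$$|\Gamma(v)-\Gamma(\tilde v)|\le\mathbb E\|\Phi(v-\tilde v)\|/\sqrt{2\tau}\le C\|v-\tilde v\|.$$

Quantize $V$ to finitely many values with mean squared error at most $\eta^2$. Apply Chernoff bounds to the total squared error and to the number of entries at each value. They show that, outside an exponentially unlikely event, two independent copies of $v$ are within distance $5\eta\sqrt n$ after a permutation. So a deviation of $\Gamma(v)$ from its median $\Gamma_n$ by more than $C\eta\sqrt n$ is exponentially unlikely.

Finally, Jensen's inequality gives

$$0\le-\log p_\tau(y)-\tfrac m2\log(2\pi\tau)\le\frac1{2\tau}\int\|y-\Phi v'\|^2P(dv').$$

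Thus $n^{-1}\log p_\tau(y)$ is bounded in mean square, and $\Gamma_n=O(\sqrt n)$. Since $\eta$ is arbitrary, (A.1) shows that $-n^{-1}\log p_\tau(y)$ concentrates exponentially around a deterministic sequence. By uniform integrability and Fact A.1, that sequence tends to $H(\tau)$. □

**Lemma A.2.** *In the auxiliary model, let $s'$ exceed every minimizer of $F_{\tau,\theta}$. There is a $\delta\in(0,\tau)$ with the following property. Write $w=w_0+\xi$, with independent $w_0\sim\mathcal N(0,(\tau-\delta)I)$ and $\xi\sim\mathcal N(0,\delta I)$. Given $(\Phi,y)$, the density of $\xi$ is $f\gamma_\delta$, where $f(\xi)=p_{\tau-\delta}(y-\xi)/p_\tau(y)$. The event $f(\xi)>e^{n\delta s'/2}$ is exponentially unlikely.*

*Proof.* The density follows from Bayes' rule. Let $s_\delta$ minimize $F_{\tau-\delta,\theta}$. By continuity of minimizers, $s_\delta<s'$ for small $\delta$. Therefore

$$H(\tau)\le F_{\tau,\theta}(s_\delta)=H(\tau-\delta)+\delta s_\delta/2<H(\tau-\delta)+\delta s'/2.$$

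Apply Lemma A.1 to $y$ at noise level $\tau$, and to $y-\xi$ at noise level $\tau-\delta$. □
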